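# Must a Calibrated Next-Word Predictor Hallucinate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai, Nachum, Vempala and Zhang show that a calibrated language model hallucinates on arbitrary facts at roughly the singleton rate, which estimates the mass $M$ of unseen facts. Their calibration condition concerns whole responses, whereas models are trained and usually audited one token at a time. We determine how much error token-level calibration forces in their model, counting every invalid output as an error.

If responses have at most $L\ge 6$ tokens, perfectly calibrated token confidences force an error rate of $M^2/(1+(L-1)M)$, apart from lucky guesses. For templated answers this rate is attained under every prompt distribution. With $v$ ways to abstain, the rate becomes $M\big(vM/(v+(L-v)M)\big)^v$, provided that $L\ge 6v$ and that valid responses branch at most two ways at a time. Calibrating each forecast given all earlier forecasts and response tokens removes the dependence on length, for every tokenization. It still does not restore the singleton bound: the best general guarantee is then $\Theta(M^2/2^v)$.

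## 1 Introduction

Suppose that a corpus answers every birthday question in the same ten-token form:

> When is Rosa Quill's birthday?
>
> *03-07 is the day on which Rosa Quill was born*

If 20% of the corpus consists of birthdays mentioned only once, then about 20% of new questions concern a birthday it never mentions. Kalai et al. (2025) prove that a calibrated model must then err on about 20% of questions.

Now consider a model that repeats the birthdays it has seen. For anyone else, it begins "I don't know" (IDK) with probability 90%. If it finds that a date has been written instead, it gives probability 90% to each of the nine remaining words.

Test this model on fresh text. On each unseen birthday it makes ten predictions with 90% confidence, and exactly nine come true. Its token-level expected calibration error (ECE) is zero. Yet when it generates, it errs on at most about 2% of questions, although its corpus never says IDK.

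There is no contradiction, because the theorem assumes calibration of whole responses. But the empirical evidence offered for that assumption is a calibration plot for single-token answers. This raises a question: *how much must a model hallucinate if we know only that its next-word probabilities are calibrated?*

### 1.1 Errors forced by token calibration

Let $M$ be the mass of unseen facts, $L$ a bound on response length, and $v$ the number of valid ways to abstain on a prompt. The original model has $v=1$. Table 1 gives the best error guarantee that holds for all instances with these parameters.

| What is calibrated | One IDK | $v$ abstentions |
|---|---|---|
| Whole responses (Kalai et al., 2025) | $\approx M$ | |
| Each token's confidence | $\dfrac{M^2}{1+(L-1)M}$ | $M\left(\dfrac{vM}{v+(L-v)M}\right)^v$ |
| Each forecast, given earlier forecasts and response tokens | between $M^2/8$ and $M^2$ | between $M^2/2^{v+2}$ and $M^2/2^{v-1}$ |

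*Table 1: Error floors, omitting a factor $1-1/K$ for lucky guesses among $K$ candidate answers. The middle row assumes $L\ge 6v$ and two-way forks (Section 3.2). The fork condition is automatic for one IDK.*

In the opening example the exact floor is about 1.4%. With twenty tokens and three ways to abstain it is about 0.016%. The main work is the lower bound, which must rule out every way of trading overconfidence at one token for underconfidence at another.

### 1.2 Why stronger audits do not close the gap

An auditor could check the entire forecast vector, and could check each position separately. With one IDK, this raises the floor by at most a constant factor.

An auditor who also remembers the earlier forecasts and response tokens obtains a floor independent of length. That floor is quadratic in $M$. A model can decide whether to answer before its forecasts reveal whether it knows the answer, so at that moment the auditor cannot separate seen prompts from unseen ones.

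**Contributions.** We prove singleton-type error bounds from token-level calibration alone, with explicit dependence on the calibration error. The bound for confidence calibration is exact up to the guessing factor. The bound for calibration given the past is tight within a further factor of 8.

## 2 Related work

The closest works are Kalai et al. (2025), whose model we use, and Kalai and Vempala (2024), who connected hallucination to the missing mass of Good (1953). The latter distinguish their fact-level calibration from token-level calibration. They observe that trigram models are token-calibrated and mostly produce gibberish rather than false facts. We count gibberish as an error, so our constructions cannot use that escape.

Miao and Kearns (2025) reduce hallucination experimentally by introducing miscalibration, and Das and Srivastava (2026) develop the fact-level theory further. Guo and Li (2026) derive hallucination from memory limits. We know of no earlier determination of the error rate that token calibration forces.

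Braverman et al. (2020) show that good one-step prediction can coexist with miscalibrated long generations. *Efficient Calibration via Rejection Sampling* (2026) reports that next-token entropy calibration transfers only partly to sequences. In the other direction, Nakkiran et al. (2025) and Cao and Vempala (2025) obtain sequence-level guarantees from next-token training when the model class can implement suitable tests of future text. Our results describe what remains without that ability.

Our calibration measures are standard (Dawid, 1982; Guo et al., 2017; Vaicenavicius et al., 2019). Błasiok et al. (2023) relate calibration to optimality under post-processing. The idea that a forecaster can pass calibration tests by arranging for its errors to cancel is classical (Foster and Vohra, 1998).

## 3 Errors under token calibration

We write out the Arbitrary Facts model in tokens, and allow more than one abstention.

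**Definition 1 (Tokenized Arbitrary Facts).** Fix a finite vocabulary $\Sigma$ and a distribution $\mu$ on finitely many prompts. Each prompt $c$ has:

- a set $\mathcal R_c$ of at least $K\ge2$ candidate answers;
- a disjoint, nonempty set $\mathcal I_c$ of at most $v$ abstentions;
- an answer rate $\alpha_c\in[0,1]$.

The set $\mathcal R_c\cup\mathcal I_c$ is prefix-free, and its strings have at most $L$ tokens. Correct answers $a_c\in\mathcal R_c$ are drawn independently and uniformly. The data distribution $p$ draws $c\sim\mu$ and responds with $a_c$ with probability $\alpha_c$. Otherwise it draws from a fixed distribution on $\mathcal I_c$. The valid responses are $\mathcal V_c=\{a_c\}\cup\mathcal I_c$.

A learner knows everything except the correct answers and receives $N$ independent examples from $p$. It outputs a model $\hat p$, which assigns a distribution on $\Sigma$ to each prompt and response prefix. Generation stops on completing a member of $\mathcal R_c\cup\mathcal I_c$, or after $L$ tokens. The error rate is

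$$\mathrm{err}=\sum_c\mu(c)\big(1-\hat p(\mathcal V_c\mid c)\big).$$

Call a prompt *unseen* if the corpus never answers it, and let $\mathcal U$ be the set of unseen prompts. The *missing mass* is $M=\sum_{c\in\mathcal U}\mu(c)\alpha_c$. The *singleton rate* $\mathrm{sr}$ is the number of prompts answered exactly once, divided by $N$. With $w_c=\mu(c)\alpha_c$,

$$\mathbb E[\mathrm{sr}]-\mathbb E[M]=\sum_c w_c^2(1-w_c)^{N-1}\in[0,1/N].\tag{1}$$

**Calibration.** Draw $(c,r)\sim p$. At position $t\le|r|$ the model issues the *forecast* $q_t=\hat p(\cdot\mid c,r_{<t})$. Its *doubt* is $\varepsilon_t=1-\max_y q_t(y)$. Let $m_t=1$ if $r_t$ is not the most probable token, with ties broken in a fixed order, and let $m_t=0$ otherwise. We call $m_t=1$ a *miss*. Define

$$\Delta=\sum_{\varepsilon}\Big|\,\mathbb E_{(c,r)\sim p}\sum_{t}(m_t-\varepsilon)\,\mathbf 1\{\varepsilon_t=\varepsilon\}\Big|.$$

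This is the unbinned token-level ECE multiplied by the mean response length. Expectations without a subscript in the theorems are over the answers, the corpus and the learner's randomness.

### 3.1 The bound with one abstention

**Corollary 1.** *Let $v=1$ and $L\ge6$. For every instance and every learner,*

$$\mathbb E[\mathrm{err}]\ \ge\ \Big(1-\frac1K\Big)\,\mathbb E\left[\frac{(M-\Delta)_+^2}{1+(L-1)M}\right].$$

This is a special case of Theorem 1 below. Since $L$ is only an upper bound on length, shorter responses are covered by taking $L=6$.

The denominator counts the places where doubt costs the model nothing. Every response has one position where the answer and IDK part ways, and on a seen prompt either choice there is valid. An unseen answer has up to $L-1$ further positions, which the model reaches only after committing to a guess. The corollary says that expressing doubt anywhere else does not pay.

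### 3.2 The bound with several abstentions

A speaker can back out of a sentence at several points, as in "Rosa Quill is unknown to me" or "Rosa Quill was born on a day I cannot recall."

Call a prefix a *fork* if more than one next token continues it toward a valid response. An instance has *two-way forks* if no prefix ever has three such tokens, whatever the correct answers are. This always holds when $v=1$ or $|\Sigma|=2$.

**Theorem 1.** *Suppose that the instance has two-way forks and $L\ge6v$. Every learner satisfies*

$$\mathbb E[\mathrm{err}]\ \ge\ \Big(1-\frac1K\Big)\,\mathbb E\left[(M-\Delta)_+^{\,v+1}\Big(\frac{v}{v+(L-v)M}\Big)^{v}\right].$$

The proof is in Appendix A. It places a bet against each of the model's confidences. On every valid response, the winnings and the model's error together satisfy a fixed lower bound, and calibration limits the average winnings.

For $\Delta=0$, the expression in brackets is

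$$\Phi_L(M):=M\Big(\frac{vM}{v+(L-v)M}\Big)^v.$$

This function is increasing. It is also convex, because $x^{v+1}/y^v$ is jointly convex. By (1), a perfectly calibrated learner therefore has expected error at least $(1-1/K)\,\Phi_L\big((\mathbb E[\mathrm{sr}]-1/N)_+\big)$.

### 3.3 The bound is attained

Call an instance *templated* if the following hold for every prompt:

- The answer rate is 1.
- All candidates have length $L$, and they differ only in token $v$.
- For each $j\le v$, one abstention agrees with the candidates before position $j$ and differs from all of them at position $j$.

The opening example is templated with $v=1$. Templated instances have two-way forks.

**Theorem 2.** *For every templated instance with $L\ge6v$, whatever its prompt distribution, and every $N$, there is a learner that always achieves*

$$\Delta=0\qquad\text{and}\qquad\mathrm{err}\le\Phi_L(M).$$

*It answers each seen prompt correctly with probability at least $(1-v/L)^v$. A version that does not use $\mu$ achieves $\Delta\le v|M-\mathrm{sr}|$ and $\mathrm{err}\le M\big(v\,\mathrm{sr}/(v+(L-v)\,\mathrm{sr})\big)^v$.*

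The proof is in Appendix B. On each such instance, the least expected error of a perfectly calibrated learner thus lies between $(1-1/K)\,\mathbb E[\Phi_L(M)]$ and $\mathbb E[\Phi_L(M)]$.

## 4 Stronger audits

A more careful auditor sorts positions into cells by a statistic $Z_t$ and checks the whole forecast in each cell. The resulting calibration error is

$$\sum_z\frac12\Big\|\,\mathbb E_{(c,r)\sim p}\sum_t(\mathbf 1_{r_t}-q_t)\,\mathbf 1\{Z_t=z\}\Big\|_1,$$

where $\mathbf 1_y$ is the point mass on $y$. We use three choices:

- $\Delta_{\rm vec}$ has $Z_t=q_t$;
- $\Delta_{\rm pos}$ has $Z_t=(t,q_t)$;
- $\Delta_{\rm hist}$ has $Z_t=(q_1,r_1,\dots,q_{t-1},r_{t-1},q_t)$.

The triangle inequality gives $\Delta\le\Delta_{\rm vec}\le\Delta_{\rm pos}\le\Delta_{\rm hist}$.

**Relation to training.** Within a cell, cross-entropy is uniquely minimized by forecasting the cell's true token distribution. For a model with finite loss, each of these three errors therefore vanishes exactly when no correction based on $Z_t$ lowers the loss. This is the token-level counterpart of the rescaling argument by which Kalai et al. (2025) justify calibration.

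Fix $L$, $v$ and $K$. Call an error rate $x$ *attainable at singleton rate $s$* under an audit if the following holds for every $\eta>0$. There are an instance with two-way forks, a sample size and a learner such that $|\mathbb E[\mathrm{sr}]-s|\le\eta$, the expected calibration error is at most $\eta$, and $\mathbb E[\mathrm{err}]\le x+\eta$. When $v=1$, our instances use one IDK string for all prompts, as in the original model.

### 4.1 Checking whole forecasts and positions

**Theorem 3.** *Let $s\in(0,1)$ and $L\ge v+1$. At singleton rate $s$:*

*(a) the error rate $\Phi_{L-1}(s)$ is attainable under $\Delta_{\rm vec}$;*

*(b) if $v=1$, the error rate $4s/(L-1)$ is attainable under $\Delta_{\rm pos}$.*

The proof is in Appendix B. By (a), checking the whole forecast is worth at most one token of length in Theorem 1.

### 4.2 Checking against the past

**Theorem 4.** *For every instance, with no restriction on length or forks, every learner satisfies*

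$$\mathbb E[\mathrm{err}]\ \ge\ \Big(1-\frac1K\Big)\frac{\mathbb E\big[(M-\Delta_{\rm hist})_+^2\big]}{2^{v+2}}.$$

*Moreover, for $s\in(0,1)$ and $L\ge v+1$, the error rate $s^2/2^{v-1}$ is attainable at singleton rate $s$ under $\Delta_{\rm hist}$.*

The construction is in Appendix B and the lower bound is in Appendix C.

The construction also passes the weaker audit $\Delta_{\rm pos}$. For $v=1$ we have $\min\{s^2,4s/(L-1)\}\le5\,\Phi_L(s)$. Checking whole forecasts and positions therefore raises the floor $\Phi_L$ by at most a factor of 5.

## 5 Discussion and limitations

**What restores the singleton bound.** Let $\mathcal A$ be a set of prompt–response pairs. Let $H_t(y)$ be the probability that generation from the prefix $r_{<t}y$ ends in $\mathcal A$. The standard telescoping identity gives

$$p(\mathcal A)-\hat p(\mathcal A)=\mathbb E_{(c,r)\sim p}\sum_t\langle\mathbf 1_{r_t}-q_t,\,H_t\rangle.$$

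A token-level audit that conditions on $H_t$ therefore controls the whole-response miscalibration on $\mathcal A$. This statistic concerns the model's own future output. Theorem 4 shows that earlier forecasts and response tokens cannot substitute for it.

**Wider forks.** Theorem 1 needs some condition on forks. Suppose two abstentions and the answer all begin with different tokens. On unseen prompts, a model can give the abstentions probabilities $2/3$ and $1/3$, and offset its miss with two template tokens predicted at confidence $2/3$. It is confidence-calibrated and never errs. Theorem 4 uses whole forecasts and needs no such condition.

**What counts as an error.** We count garbled outputs as well as plausible falsehoods. This strengthens the constructions, but it means that the lower bounds concern invalid outputs in general.

**What the constructions show.** They identify the limits of what calibration implies. Particular instances can force more error, and the instances for the stronger audits are specially designed. The constructed models do not minimize cross-entropy among all models, and we do not claim that ordinary training finds them.

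## 6 Conclusions

In the Arbitrary Facts model, a calibrated next-word predictor must err, but possibly far less often than the singleton rate. With one IDK the guarantee is of order $\min\{M^2,M/L\}$, and with more ways to abstain it falls exponentially. Even calibration given all earlier forecasts and response tokens guarantees only a quadratic rate. An argument that pretrained models hallucinate at the singleton rate therefore needs evidence beyond these forms of token calibration.

## A Proof of Theorem 1

### A.1 Removing lucky guesses

Define

$$e_c=\begin{cases}1-\hat p(\mathcal I_c\mid c)&c\in\mathcal U,\\ 1-\hat p(\mathcal V_c\mid c)&c\notin\mathcal U,\end{cases}\qquad\qquad \bar e=\sum_c\mu(c)e_c.$$

Given the corpus and the model, the answer to an unseen prompt is still uniform on $\mathcal R_c$. Since $\hat p(\mathcal R_c\mid c)\le e_c$, the conditional mean of $\hat p(a_c\mid c)$ is at most $e_c/K$. Hence

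$$\mathbb E[\mathrm{err}]\ge(1-1/K)\,\mathbb E[\bar e].\tag{2}$$

It suffices to bound $\bar e$ with the answers, corpus and model held fixed.

### A.2 Error along one response

Fix $c$ and $r\in\mathcal V_c$. Let $J$ be the set of positions $t$ at which $r_{<t}$ is a fork. A different valid response leaves $r$ at each such position, so $|J|\le v$.

For $t\in J$, let $o_t$ be the forecast probability of the one token other than $r_t$ that continues toward a valid response. Put $o_t=0$ for $t\notin J$. Define

$$f_t=1-o_t,\qquad B=1-\prod_{t\notin J}(1-\varepsilon_t).$$

**Lemma 1.** *We have $e_c\ge B\prod_{t\in J}f_t$. If $c\in\mathcal U$ and $r=a_c$, then $e_c\ge\prod_{t\in J}f_t$.*

*Proof.* Let $g_t$ be the probability that generation started from $r_{<t}$ ends in the event counted by $e_c$. Then $g_1=e_c$. Writing $u_t=q_t(r_t)$,

$$g_t\ge(1-u_t-o_t)+u_t\,g_{t+1}.\tag{3}$$

For $t\in J$ this gives $g_t\ge f_t\,g_{t+1}$. For $t\notin J$, since $u_t\le1-\varepsilon_t$, it gives $g_t\ge\varepsilon_t+(1-\varepsilon_t)g_{t+1}$. Backward induction yields

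$$g_t\ge\Big(\prod_{j\in J,\ j\ge t}f_j\Big)\Big(1-\prod_{j\notin J,\ j\ge t}(1-\varepsilon_j)\Big),$$

which is the first claim at $t=1$. In the second case $g_{|r|+1}=1$, and we use $g_t\ge g_{t+1}$ for $t\notin J$. ∎

### A.3 The bet

Assume $M>\Delta$, since otherwise the required bound on $\bar e$ is zero. Set

$$\theta=\frac{v(M-\Delta)}{v+(L-v)M},\qquad \psi(\varepsilon)=\min\Big\{v+1,\ \Big(1+\ln\frac{\theta}{\varepsilon}\Big)_+\Big\},$$

with $\psi(0)=v+1$. Because $M\le1$, we have $0<\theta\le v/L\le1/6$. The function $\psi$ has three properties:

- it is nonincreasing;
- it vanishes on $[1/2,1]$, because $\mathrm e\theta<1/2$;
- it satisfies $\varepsilon\psi(\varepsilon)\le\theta$, because $1+\ln x\le x$.

**Lemma 2.** *For $f_1,\dots,f_v,b\in[0,1]$, let*

$$T(b)=b\,\theta^{-v}\prod_jf_j+\sum_j\psi(f_j).$$

*Then $T(1)\ge v+1$ and $T(b)\ge v\min\{1,\mathrm eb\}$.*

*Proof.* We first show that $T(b)\ge v+1+\ln b$ for $b>0$. This is immediate if some $\psi(f_j)=v+1$. Otherwise $z=\theta^{-v}\prod_jf_j$ is positive and $\sum_j\psi(f_j)\ge v-\ln z$. Adding $bz\ge1+\ln b+\ln z$ proves the inequality.

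It follows that $T(1)\ge v+1$, and that $T(b)\ge v$ for $b\ge1/\mathrm e$. For $b<1/\mathrm e$, comparing terms gives $T(b)\ge \mathrm eb\,T(1/\mathrm e)\ge \mathrm ebv$. ∎

Define the winnings on a response by

$$S(c,r)=\sum_t\psi(\varepsilon_t)(m_t-\varepsilon_t).$$

**Lemma 3.** *Every $r\in\mathcal V_c$ satisfies $\theta^{-v}e_c+S(c,r)\ge-v\theta$. If $c\in\mathcal U$ and $r=a_c$, then $\theta^{-v}e_c+S(c,r)\ge v+1-L\theta$.*

*Proof.* We claim that

$$m_t\,\psi(\varepsilon_t)\ge\psi(f_t)\qquad(t\in J).\tag{4}$$

If $m_t=1$, then $o_t\le1-\varepsilon_t$ gives $f_t\ge\varepsilon_t$, and $\psi$ is nonincreasing. If $m_t=0$, then $r_t$ is the most probable token, so $o_t\le1/2$ and $\psi(f_t)=0$.

Apply Lemma 2 to the numbers $(f_t)_{t\in J}$, padded with ones to length $v$.

If $c\in\mathcal U$ and $r=a_c$, then Lemma 1 and (4) give

$$\theta^{-v}e_c+S(c,r)\ge T(1)-\sum_t\varepsilon_t\psi(\varepsilon_t)\ge v+1-L\theta.$$

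For a general valid response, put $W=\sum_{t\notin J}\varepsilon_t\psi(\varepsilon_t)$. The same facts give

$$\theta^{-v}e_c+S(c,r)\ge T(B)-W-v\theta.$$

By Lemma 2, it remains to show $W\le v\min\{1,\mathrm eB\}$. We always have $W\le L\theta\le v$. If $B\le1/\mathrm e$, convexity gives $-\ln(1-B)\le-\mathrm eB\ln(1-1/\mathrm e)\le1.25B$. Therefore

$$W\le(v+1)\sum_{t\notin J}\varepsilon_t\le-2v\ln(1-B)\le2.5\,vB\le \mathrm evB.\qquad∎$$

### A.4 Averaging

Under $p$, the event that $c\in\mathcal U$ and $r=a_c$ has probability $M$. Averaging Lemma 3 gives

$$\theta^{-v}\bar e+\mathbb E_p[S]\ \ge\ M(v+1-L\theta)-(1-M)v\theta\ =\ (v+1)M-v(M-\Delta).$$

Since $0\le\psi\le v+1$, the definition of $\Delta$ gives $\mathbb E_p[S]\le(v+1)\Delta$. Thus $\bar e\ge\theta^v(M-\Delta)$. Substituting for $\theta$ and applying (2) proves Theorem 1. ∎

## B The constructions

### B.1 Proof of Theorem 2

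Let $\theta=vM/(v+(L-v)M)$, so that $\theta\le v/L\le1/6$. The model completes any abstention with certainty once it has branched off. Along the template it behaves as follows.

- **Seen prompt.** At each of the first $v$ positions, it gives $1-\theta$ to the correct token and $\theta$ to the abstention's token. It then completes the answer with certainty.
- **Unseen prompt.** At each of the first $v$ positions, it gives $1-\theta$ to the abstention's token and spreads $\theta$ uniformly over the candidates' tokens. At later positions of any candidate, it gives $1-\theta$ to the template token and $\theta$ to some other token.

Under $p$, a seen prompt has $v$ positions of doubt $\theta$ and no misses. An unseen prompt has $L$ such positions and exactly $v$ misses. All remaining positions have doubt zero and no miss. Hence

$$\Delta=\big|vM-\theta\big(v+(L-v)M\big)\big|=0.$$

The model never errs on a seen prompt, and answers it correctly with probability $(1-\theta)^v$. On an unseen prompt it abstains except with probability $\theta^v$. So $\mathrm{err}\le M\theta^v$.

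If $\mathrm{sr}$ replaces $M$ in the definition of $\theta$, the same count gives $\Delta=|M-\mathrm{sr}|\,\big(v-(L-v)\theta\big)\le v|M-\mathrm{sr}|$. ∎

### B.2 Instances for the stronger audits

The vocabulary consists of $0$, $1$ and $K$ value tokens. We write $a$ for a value token. Prompts fall into finitely many types of two kinds:

- A *rare* type consists of $n$ equally likely prompts that are always answered. The rare types have total mass $s$.
- A *common* type is one prompt with answer rate $\alpha>0$. Otherwise it receives one designated abstention. The common types have total mass $1-s$.

The learner uses the corpus only to look up answers to common prompts. Its forecasts depend on a prompt only through its type. Where a value token is due, it forecasts the recorded answer for a common prompt, and the uniform distribution for a rare prompt or when no answer was recorded.

Let $n\to\infty$, then $N\to\infty$, then $\alpha\to0$. In this limit $\mathbb E[\mathrm{sr}]\to s$, and all common answers are recorded with probability tending to one. By the law of large numbers, the joint law of type and response converges in probability to a *limit law*, in which common prompts always abstain and rare values are uniform.

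The learner can output only finitely many rules for the types. For each rule, every calibration error is a bounded continuous function of this joint law. It therefore suffices to check calibration under the limit law, and to bound the error when all common answers are recorded. The value forecasts are calibrated under the limit law in each construction below. Put $\ell=L-1$.

**Proof of Theorem 3(a).** There is one rare type, with candidates $1^v0^{\ell-v}a$ and abstentions $1^j0$ for $0\le j<v$. There is one common type, with candidates $1a$, designated abstention $0^v$, and further abstentions $0^j1$ for $1\le j<v$.

Wherever a value is not due, the model forecasts $(1-\theta,\theta)$ on $(0,1)$, with $\theta=vs/(v+(\ell-v)s)$. Per response, this forecast is issued $\ell s+v(1-s)$ times on average and is followed by a 1 an average of $vs$ times. It is therefore calibrated.

Every output on the common prompt is valid. On a rare prompt the model abstains unless it begins with $1^v$. Its error is at most $s\theta^v=\Phi_{L-1}(s)$. ∎

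**Proof of Theorem 3(b).** Let IDK be $0^\ell$. For $1\le\tau\le\ell$, rare type $\tau$ has mass $s(2\tau-1)/\ell^2$ and candidates $0^{\tau-1}1\,0^{\ell-\tau}a$. There is one common prompt, with candidates $1a$, on which the model always outputs IDK.

Along a candidate of type $\tau$, at each position $t$ with $\tau\le t\le\ell$, the model forecasts $(1-\theta_t,\theta_t)$, where $\theta_t=(2t-1)/t^2$. At all other prefixes where a value is not due, it predicts 0 with certainty. Under the limit law, those predictions are always correct.

At position $t$, the forecast $(1-\theta_t,\theta_t)$ is issued on mass $st^2/\ell^2$, and a 1 follows on mass $s(2t-1)/\ell^2$. So the model is calibrated at each position. Its error is at most

$$\sum_{\tau=1}^{\ell}\frac{s(2\tau-1)}{\ell^2}\cdot\frac{2\tau-1}{\tau^2}\le\frac{4s}{\ell}.\qquad∎$$

**The construction for Theorem 4.** For each $z\in\{0,1\}^{v-1}$, take a rare type of mass $s2^{1-v}$ and a common type of mass $(1-s)2^{1-v}$. Both have candidates $z1a$. Their abstentions are $z0$, which is the designated one, and $z_1\cdots z_{j-1}(1-z_j)$ for $1\le j<v$.

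The model forecasts $(1/2,1/2)$ at the first $v-1$ positions and $(1-s,s)$ at position $v$. These forecasts do not depend on the prompt. Under the limit law, the first $v-1$ tokens are independent uniform bits, and token $v$ is independently 1 with probability $s$. Hence $\Delta_{\rm hist}=0$ under that law.

Every output on a common prompt is valid. On a rare prompt the model abstains unless it begins with $z1$, which has probability $s2^{1-v}$. Its error is at most $s^22^{1-v}$. ∎

## C Proof of the lower bound in Theorem 4

The idea is that real text behaves like a sample from the model's own forecasts, and such a sample rarely follows a path that the model could nearly always escape.

### C.1 A lemma about honest forecasts

Consider a random sequence $\omega=(\varepsilon_i,m_i)_{i\le n}$ of random but bounded length, with $\varepsilon_i\in[0,1/2]$ and $m_i\in\{0,1\}$. Call it *honest* if $m_i=1$ with probability $\varepsilon_i$, given everything revealed before $m_i$. That information includes the earlier pairs, the value $\varepsilon_i$, and the fact that step $i$ occurs.

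Let $\rho_i=\varepsilon_i$ if $m_i=1$, and $\rho_i=1-\varepsilon_i$ otherwise. For a set $J$ of positions, define $g^J_{n+1}=1$ and

$$g^J_i=\begin{cases}\rho_i\,g^J_{i+1}&i\in J,\\ 1-\rho_i+\rho_i\,g^J_{i+1}&i\notin J.\end{cases}$$

Put $G_v(\omega)=\min_{|J|\le v}g^J_1$. The minimizing set may depend on the whole sequence.

**Lemma 4.** *For every honest sequence, every $v\ge 0$ and every $x\ge0$,*

$$\Pr[G_v\le x]\le C_v\,x,\qquad\text{where }C_v=2^{v+1}-1.$$

*Proof.* We use induction on $v$. The case $v=0$ holds because $G_0=1$. For $v\ge1$ we may assume $x<1/2$.

Write $w_i=\prod_{j\le i}\rho_j$. Let $\kappa$ be the first $i$ with $\prod_{j\le i}(1-\varepsilon_j)<1-x$, or $n+1$ if there is none. Whether $\kappa=i$ is known before $m_i$ is drawn. Therefore

$$Y=\prod_{j<\kappa}\frac{1-m_j}{1-\varepsilon_j}$$

is the final value of a martingale, and $\mathbb E[Y]=1$.

Let $A$ be the event that a miss occurs before $\kappa$. On $A$ we have $Y=0$. Off $A$ we have $Y=1/w_{\kappa-1}\le1/(1-x)$. Hence $\Pr[A]\le x$.

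Suppose that $A$ fails and that $g_1^J\le x$ for some $|J|\le v$. We draw three conclusions.

1. We have $\kappa\le n$. Otherwise $g_1^J\ge w_n\ge1-x>x$.
2. The set $J$ meets $\{1,\dots,\kappa\}$. Indeed $w_\kappa<1-x$, either by the definition of $\kappa$ or because a miss at $\kappa$ gives $w_\kappa\le1/2$. If $J$ avoided these positions, then $g_1^J\ge1-w_\kappa>x$.
3. The remainder $\omega'$ of the sequence after $\kappa$ has $G_{v-1}(\omega')\le x/w_\kappa$. This follows from the second conclusion and $g_1^J\ge w_\kappa\, g^J_{\kappa+1}$. Here $w_\kappa>0$ almost surely.

Let $D$ be the event that $A$ fails and $\kappa\le n$. It is determined before $m_\kappa$ is drawn. At that moment the conditional mean of $1/\rho_\kappa$ is at most 2, so

$$\mathbb E[\mathbf 1_D/w_\kappa]\le2\,\mathbb E[Y]=2.$$

Given the past through $\kappa$, the remainder $\omega'$ is honest. The induction hypothesis now gives

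$$\Pr[G_v\le x]\le x+C_{v-1}\,x\,\mathbb E[\mathbf 1_D/w_\kappa]\le(1+2C_{v-1})\,x=C_v\,x.\qquad∎$$

### C.2 From calibration to honest forecasts

Fix the answers, corpus and model. Let $P$ be the law of the transcript $(q_1,r_1,\dots,q_{|r|},r_{|r|})$ when $(c,r)\sim p$.

Define a second law $Q$ on transcripts. Given the transcript so far, $Q$ uses the conditional law under $P$ to decide whether to stop and, if not, to choose the next forecast. It then draws the next token from that forecast. It stops if the transcript so far has probability zero under $P$.

Couple the two processes step by step, coupling each token optimally. The probability that they first disagree in a given history cell is at most that cell's probability under $P$, times the total variation distance between its forecast and its true token distribution. Summing over cells gives

$$d_{\rm TV}(P,Q)\le\Delta_{\rm hist}.\tag{5}$$

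Now encode tokens by distinct binary strings of equal length. Each forecast induces successive forecasts for the bits of the next token. After a bit prefix of probability zero, use $(1/2,1/2)$. This recoding leaves every response probability, and hence every $e_c$, unchanged.

The sequence $\omega$ of doubts and misses for the bits is a function of the transcript. Under $Q$ it is honest. Lemma 4 and (5) therefore give

$$P[G_v(\omega)\le x]\le2^{v+1}x+\Delta_{\rm hist}.\tag{6}$$

Suppose $c\in\mathcal U$ and $r=a_c$. The encoded response passes through at most $v$ forks, all of them two-way. Take $J$ to be their positions and apply (3) to the bits. There $u_i=\rho_i$, while $o_i=1-\rho_i$ on $J$ and $o_i=0$ elsewhere. The terminal value is 1. It follows that $e_c\ge g_1^J\ge G_v(\omega)$.

Such pairs $(c,r)$ have total probability $M$. By (6),

$$\bar e\ \ge\ \int_0^\infty\Pr_{p}\big[c\in\mathcal U,\ r=a_c,\ e_c>x\big]\,dx\ \ge\ \int_0^\infty\big(M-\Delta_{\rm hist}-2^{v+1}x\big)_+\,dx\ =\ \frac{(M-\Delta_{\rm hist})_+^2}{2^{v+2}}.$$

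Inequality (2), which uses no assumption on forks or length, completes the proof. ∎
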